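\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\fG}{\mathfrak G}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fs}{\mathfrak s}
\newcommand{\dd}{\mathrm d}
\newcommand{\wick}[1]{{:}#1{:}}
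\newcommand{\rep}{\rightsquigarrow}

\title{The Large-Population Limit of Closed-Loop Nash Equilibria\\ under Disordered Interactions of Small Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the limit of closed-loop Nash equilibria in heterogeneous $N$-player stochastic differential games whose interaction matrix is a sampled Hilbert--Schmidt kernel plus a random matrix with entries of variance $s^2/N$. Opposite entries form independent pairs with correlation $\tau$. The dynamics and rewards are Lipschitz, the control set is compact, the noise is additive and nondegenerate, and the Hamiltonian has a Lipschitz maximizer with a quadratic gap. We assume no monotonicity and no concavity in the state. Instead, the operator norm of the interaction must lie below a threshold independent of $N$. Then the closed-loop equilibrium is unique in law, and all approximate equilibria converge to the unique solution of a one-agent forward-backward system. The environment of this agent contains a self-consistent Gaussian field and a reaction term, which is linear in the forecasts of the agent's own state. The agent takes this reaction into account when optimizing. If $s\tau=0$, the equilibrium controls are asymptotically optimal against a frozen environment. For every $\tau\ne0$ and all small $s>0$, an example shows that this fails, and that open-loop and closed-loop equilibria stay apart although every pairwise coupling tends to zero.
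\end{abstract}

\section{Introduction}\label{sec1}

Mean field game (MFG) theory replaces a game with many players by the control problem of one agent who takes the environment as given \cite{LL,HMC}. This replacement is hardest to justify for closed-loop strategies, because the other players then observe a deviation and react to it. For exchangeable interactions of order $1/N$, it has been justified through the master equation \cite{CDLL}, by compactness \cite{Lacker}, and by backward stochastic differential equations \cite{PT}. The reactions disappear in the limit, in line with the principle that a negligible player has no incentive to influence the others \cite{FL}.

Graphon models extend the theory to heterogeneous populations \cite{CH,LS23}. In the kernel-based game of Wang and Xia \cite{WX}, the environment is obtained by applying a Hilbert--Schmidt operator to the mean states of the types. Their weak-interaction condition involves only the operator norm, and they name random kernels as a direction for further work. A bound on the operator norm, however, allows many networks that no Hilbert--Schmidt kernel describes. For monotone games with general weights $w_{ij}$, Cirant, Jackson and Redaelli \cite{CJR} show that closed-loop and open-loop equilibria are close when
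$$
\Big(\max_i\sum_jw_{ij}^2\Big)\sum_{i,j}w_{ij}^2\longrightarrow0 .
$$
Sparse networks, on which individual neighbors matter, are studied in \cite{LS22,NT,CR}.

We consider a regime outside both settings. Player $i$ has type $\theta_i$ and faces the environment
\begin{equation}\label{eq:intro}
m^i_t=\sum_{j\ne i}\Big(\frac{K(\theta_i,\theta_j)}N+sJ_{ij}\Big)X^j_t,
\qquad \E J_{ij}=0,\quad \E J_{ij}^2=\frac1N,\quad \E J_{ij}J_{ji}=\frac\tau N .
\end{equation}
This is the scaling of mean-field spin glasses, and $\tau\in[-1,1]$ measures the reciprocity of the network. Each coupling is small and the operator norm is bounded, but the sum of the squared weights grows like $s^2N$. We are not aware of an earlier limit theorem for closed-loop equilibria in this regime.

The limiting environment has the form
$$
m_t=\cK X_t+sZ_{t,t}+s\tau V_t .
$$
The first term is the kernel mean field of \cite{WX}. The second is Gaussian and independent of the agent's own noise. The third is the accumulated reaction of the population to the agent. The control maximizes the Hamiltonian at the sensitivity of the continuation reward to the agent's own noise, and this sensitivity includes the effect transmitted through $V$.

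The proof starts from the description of closed-loop equilibria by value processes \cite{HLP}, which was used for the classical convergence problem in \cite{PT}. For a given environment this yields a forward-backward stochastic differential equation (FBSDE) with a scalar backward component and a constant diffusion coefficient. We show that it is stable on every horizon without monotonicity; see \cite{Zhang} for related scalar results. This gives estimates for the game which are independent of $N$. We then expand the players' processes in sums over injectively labelled trees. These sums are mapped to sums of the same kind by conditional expectation given the information of all players, and by martingale representation with respect to a player's own noise. The limit can therefore be taken in the backward equation as well as in the forward one.

Gaussian fields with reaction terms are familiar from spin-glass dynamics \cite{SZ,CS,BG}. Physics methods have also been applied to disordered optimal control \cite{Urbani} and to learning in disordered games \cite{CG}. Tree expansions of iterations with random matrices appear in \cite{BLM}. The injective tree basis, its Gaussian limit and the backtracking rule are due to Jones and Pesenti \cite{JP}; we prove the decorated, nonsymmetric version that we need. The iteration in our uniqueness proof is related to that of Bolthausen \cite{Bolt}.

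Our results require Lipschitz data, a compact control set, nondegenerate additive noise, a regular Hamiltonian maximizer, and an interaction whose operator norm is below a threshold $\bar\kappa$ (Assumptions \ref{A1}--\ref{A4}). The threshold is positive for every horizon and tends to infinity as the horizon tends to zero. Under these conditions we obtain the following.
\begin{itemize}
\item On any network of norm less than $\bar\kappa$, the closed-loop equilibrium exists and is unique in law. Approximate equilibria are close to it, with constants independent of $N$ (Proposition \ref{prop:finite}).
\item The one-agent limit system has a solution, which is unique in law (Theorem \ref{thm:limit}).
\item For the networks \eqref{eq:intro}, all approximate closed-loop equilibria converge to this solution, even if the strategies depend on the whole history. The limit depends on the law of $J$ only through $\tau$ (Theorem \ref{thm:main}).
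\item The average gain from reoptimizing against a frozen environment vanishes if $s\tau=0$ (Theorem \ref{thm:frozen}). In an explicit model its limit is $\tau^2s^4T^3/48+o(s^4)$ as $s\to0$ (Proposition \ref{prop:example}).
\end{itemize}

Section \ref{sec2} describes the game and the limit system. Section \ref{sec3} proves well-posedness and convergence. Section \ref{sec4} treats the example, and Section \ref{sec5} lists open questions.

\section{Preliminaries}\label{sec2}

\subsection{Notation and Functional Setting}\label{sec21}

Fix $T>0$, a Polish type space $\Theta$, and a law $\mu_0$ on $\Theta\times\R^k$ with $\int|x|^2\dd\mu_0<\infty$. Its first marginal is denoted by $\lambda$.

A \emph{stochastic basis} is a filtered probability space satisfying the usual conditions, with $\cF=\cF_T$, which carries a triple $\zeta=(\theta,\xi,W)$. Here $(\theta,\xi)\in\Theta\times\R^k$ is $\cF_0$-measurable, $\xi\in L^2$, and $W$ is a $k$-dimensional $(\cF_t)$-Brownian motion. The filtration may be larger than that of $\zeta$. We write $\E_t=\E[\,\cdot\,|\cF_t]$. A subfiltration is \emph{immersed} if its martingales are $(\cF_t)$-martingales.

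Let $\nu=\dd t+\delta_T$ on $[0,T]$. We denote by $\HH$ the space of progressively measurable processes, with values in a Euclidean space given by the context, such that
$$
\|Y\|^2:=\E\int|Y_t|^2\,\nu(\dd t)<\infty .
$$
It is identified with the adapted subspace of $L^2(\nu;L^2(\Omega))$. For random variables $\|\cdot\|$ is the $L^2$ norm, and for matrices it is the operator norm. Operators on $L^2(\Omega)$ act on vectors componentwise and on processes at each time.

Let $\cD:L^2(\Omega)\to\HH$ be the adjoint of the It\^o integral:
$$
\E\Big[R\int_0^Th_t\cdot\dd W_t\Big]=\E\int_0^T(\cD R)_t\cdot h_t\,\dd t\quad(h\in\HH),\qquad (\cD R)_T=0 .
$$
Then $\|\cD R\|\le\|R\|$, and $\cD R$ is the density of the covariation of the martingale $\E_tR$ with $W$.

Suppose that $\mathcal O$ is a $\sigma$-field independent of $\zeta$ and that $W$ is a Brownian motion for $(\cF_t\vee\mathcal O)$. Then
\begin{equation}\label{eq:product}
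(\cD(\varphi\,\Xi))_t=(\cD\varphi)_t\,\E_t\Xi,\qquad \varphi\in L^2(\sigma(\zeta)),\quad \Xi\in L^2(\mathcal O).
\end{equation}
To see this, write $\varphi=\E_0\varphi+\int\cD\varphi\cdot\dd W$ and use the It\^o isometry in the enlarged filtration.

For $K\in L^2(\lambda\otimes\lambda;\R^{k\times k})$, let $\kappa_K$ be the norm of the associated integral operator. When $\theta$ has law $\lambda$, set
$$
\cK Y=\int_\Theta K(\theta,\theta')\,\E[Y\,|\,\theta=\theta']\,\lambda(\dd\theta'),\qquad Y\in L^2(\Omega;\R^k),
$$
so that $\|\cK Y\|\le\kappa_K\|Y\|$. Constants denoted by $C$ never depend on $N$.

\subsection{The Closed-Loop Game with Disordered Interactions}\label{sec22}

Let $\zeta_i=(\theta_i,\xi_i,W^i)$, $i\le N$, be independent copies of $\zeta$ with $(\theta_i,\xi_i)\sim\mu_0$. Let $J$ be an $N\times N$ random matrix independent of them. The \emph{network} $\cN=(J,\theta_1,\dots,\theta_N)$ is known to all players at time zero. For an interaction matrix $A=A(\cN)$ with $k\times k$ blocks, the states satisfy
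\begin{equation}\label{eq:state}
\dd X^i_t=b(t,X^i_t,u^i_t,m^i_t,\theta_i)\,\dd t+\sigma\,\dd W^i_t,\qquad X^i_0=\xi_i,\qquad m^i_t=\sum_jA_{ij}X^j_t .
\end{equation}
Player $i$ maximizes
$$
\cJ^i=\E\Big[\int_0^Tf(t,X^i_t,u^i_t,m^i_t,\theta_i)\,\dd t+g(X^i_T,m^i_T,\theta_i)\Big].
$$
The Hamiltonian is $H(t,x,u,p,m,\theta)=b(t,x,u,m,\theta)\cdot p+f(t,x,u,m,\theta)$.

\begin{assumption}\label{A1}
The control set $U\subset\R^d$ is nonempty, compact and convex, and $\sigma\in\R^{k\times k}$ is invertible. The functions $b,f,g$ are Borel, are $L$-Lipschitz in $(x,u,m)$, and are bounded by $L$ when $x=m=0$.
\end{assumption}

\begin{assumption}\label{A2}
There is a Borel function $\hat u=\hat u(t,x,p,m,\theta)\in U$, which is $L$-Lipschitz in $(x,p,m)$, such that
$$
H(t,x,\hat u,p,m,\theta)-H(t,x,u,p,m,\theta)\ge L^{-1}|u-\hat u|^2\qquad\text{for all }u\in U .
$$
\end{assumption}

\begin{assumption}\label{A3}
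The diagonal of $J$ is zero. The pairs $(J_{ij},J_{ji})$, $i<j$, are i.i.d., and their law is invariant under exchange of the two entries. The moment identities in \eqref{eq:intro} hold for a fixed $\tau\in[-1,1]$, and $N\E|J_{12}|^q\to0$ for every integer $q\ge3$. There is $c_J\ge2$ such that $\PP(\|J\|\le c_J)\to1$.
\end{assumption}

\begin{assumption}\label{A4}
The disorder strength $s\ge0$ satisfies $\kappa_K+c_Js<\bar\kappa$, where $\bar\kappa>0$ is the threshold fixed in \eqref{eq:threshold} below.
\end{assumption}

\begin{remark}
Assumption \ref{A2} holds, after enlarging $L$, if $b=b_0(t,x,m,\theta)+D(t,\theta)u$ with $D$ bounded, and $f$ is uniformly strongly concave in $u$ with $\partial_uf$ uniformly Lipschitz.

If $\sqrt N(J_{12},J_{21})$ has a fixed law with all moments finite, the norm bound in Assumption \ref{A3} holds with $c_J=3$. Indeed, the symmetric and antisymmetric parts of $J$ have limiting norms $\sqrt{2(1\pm\tau)}$ by the Bai--Yin theorem \cite[Chapter 5]{BS}. This covers Gaussian entries and entries $\pm N^{-1/2}$.
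\end{remark}

Let $K^N$ have off-diagonal blocks $K(\theta_i,\theta_j)/N$ and zero diagonal blocks. Given $\varepsilon>0$, choose a step kernel $K_\varepsilon$ on a finite partition of $\Theta$ with Hilbert--Schmidt distance less than $\varepsilon$ from $K$. The law of large numbers for $U$-statistics, applied to the squared Frobenius norm, gives
\begin{equation}\label{eq:step}
\PP\big(\|K^N-K^N_\varepsilon\|\le\varepsilon\big)\to1 .
\end{equation}
Also $\|K^N_\varepsilon\|\to\kappa_{K_\varepsilon}$, because the frequencies of the cells converge. Hence $\|K^N\|\to\kappa_K$ in probability. Fix $\kappa\in(\kappa_K+c_Js,\bar\kappa)$ and put
\begin{equation}\label{eq:AN}
E_N=\{\|K^N\|+s\|J\|\le\kappa\},\qquad A^N=\mathbf 1_{E_N}\,(K^N+sJ\otimes I_k).
\end{equation}
The \emph{disordered game} is the game with matrix $A^N$. The event $E_N$ is known at time zero and has probability tending to one. On $E_N$ the game is exactly \eqref{eq:intro}, so the convention on its complement does not affect limits in probability.

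A \emph{closed-loop strategy} is a Borel map $a^i(t,\cN,X)\in U$ which is nonanticipative in the path $X=(X^1,\dots,X^N)$. For every profile $a=(a^1,\dots,a^N)$, equation \eqref{eq:state} with $u^i_t=a^i(t,\cN,X)$ has a weak solution that is unique in law. This follows from Girsanov's theorem, since the drift is a bounded perturbation of a Lipschitz drift. The laws for different profiles are equivalent.

\begin{definition}
The \emph{regret} of a profile $a$ is
$$
\varepsilon(a)=\frac1N\sum_{i=1}^N\Big(\sup_v\cJ^i(v,a^{-i})-\cJ^i(a)\Big),
$$
where $v$ ranges over closed-loop strategies. The profile is a \emph{closed-loop Nash equilibrium} if $\varepsilon(a)=0$.
\end{definition}

We regard the $N$ players as one stochastic basis by adjoining an independent uniform index $I\in\{1,\dots,N\}$ to $\cF_0$ and setting $\zeta=\zeta_I$. A process on this basis is a family $(Y^i)_{i\le N}$ with norm $\|Y\|_N^2=N^{-1}\sum_i\|Y^i\|^2$. On the $i$-th component, $\cD$ is taken with respect to $W^i$.

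\subsection{Unilateral Deviations and the Reduced FBSDE}\label{sec23}

On a stochastic basis, let $X$ solve $\dd X=b(t,X,u,m,\theta)\dd t+\sigma\dd W$, $X_0=\xi$, for a control $u$ and some $m\in\HH$. For another $U$-valued progressively measurable process $v$, write $b(v)$, $f(v)$ and $H(v)$ for the coefficients evaluated along the same $X$ and $m$. Set
$$
R(v)=\int_0^Tf(v_t)\,\dd t+g(X_T,m_T,\theta),\qquad p=(\sigma^\top)^{-1}\cD R(u).
$$
Let $\rho$ be the stochastic exponential of $\int h\cdot\dd W$, where $h=\sigma^{-1}(b(v)-b(u))$ is bounded, and let $\PP^v=\rho_T\PP$. Since $\rho_T=1+\int\rho h\cdot\dd W$, the definition of $\cD$ gives $\E^vR(u)-\E R(u)=\E^v\int(b(v)-b(u))\cdot p\,\dd t$. Therefore, with $H$ evaluated at $p_t$,
\begin{equation}\label{eq:deviation}
\E^vR(v)-\E R(u)=\E^v\int_0^T\big(H(v_t)-H(u_t)\big)\,\dd t .
\end{equation}
In the closed-loop game, $\PP^v$ is the law after a unilateral deviation to $v$. The reactions of the other players are contained in $p$.

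Define the reduced coefficients $B$ and $F$, as functions of $(t,x,p,m,\theta)$, by inserting $\hat u$ into $b$ and $f$. Identity \eqref{eq:deviation} leads to the FBSDE
\begin{equation}\label{eq:FBSDE}
\left\{
\begin{aligned}
\dd X_t&=B(t,X_t,p_t,m_t,\theta)\,\dd t+\sigma\,\dd W_t,& X_0&=\xi,\\
\dd Y_t&=-F(t,X_t,p_t,m_t,\theta)\,\dd t+p_t\cdot\sigma\,\dd W_t+\dd M^\perp_t,\quad& Y_T&=g(X_T,m_T,\theta).
\end{aligned}\right.
\end{equation}
Here $Y$ is the scalar continuation reward, $M^\perp$ is a square-integrable martingale strongly orthogonal to $W$, and $p,m\in\HH$.

It is convenient to take the drift and the reward as unknowns. For $\eta=(\beta,\ell)\in\HH$ with values in $\R^k\times\R$, set
$$
X[\eta]_t=\xi+\sigma W_t+\int_0^t\beta_r\,\dd r,\qquad p[\eta]=(\sigma^\top)^{-1}\cD\!\int\ell\,\dd\nu,
$$
and
$$
\Psi(\eta,m)_t=
\begin{cases}
(B,F)(t,X[\eta]_t,p[\eta]_t,m_t,\theta),&t<T,\\
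(0,\,g(X[\eta]_T,m_T,\theta)),&t=T.
\end{cases}
$$
Then \eqref{eq:FBSDE} is equivalent to $\eta=\Psi(\eta,m)$, with $Y_t=\E_t\int_{[t,T]}\ell\,\dd\nu$. The map $\Psi$ is Lipschitz in both arguments.

We can now state the limit problem.

\begin{definition}\label{def:limit}
A \emph{limit equilibrium} consists of a stochastic basis with $(\theta,\xi)\sim\mu_0$, a centered $\R^k$-valued Gaussian field $(Z_{r,t})_{r,t\in[0,T]}$ independent of $\zeta$, and a solution $(X,p,m)$ of \eqref{eq:FBSDE}, with the following properties. Write $X_{r,t}=\E_rX_t$, and let $\cH_X\subset L^2(\Omega)$ be the closed linear span of the components of these forecasts.
\begin{enumerate}
\item[(i)] The filtration is the usual augmentation of $\sigma(\theta,\xi,W_{r'},Z_{r',t}:r'\le r,\ t\le T)$, $r\in[0,T]$.
\item[(ii)] $\E[Z_{r,t}Z_{r',t'}^\top]=\E[X_{r,t}X_{r',t'}^\top]$ for all $r,t,r',t'$.
\item[(iii)] $m_t=\cK X_t+sZ_{t,t}+s\tau V_t$, where $V_t$ is the vector with components in $\cH_X$ determined by
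$$
\E[V_tX_{r,t'}^\top]=\E[X_tZ_{r,t'}^\top]\qquad\text{for all }r,t'.
$$
\end{enumerate}
The equilibrium control is $u_t=\hat u(t,X_t,p_t,m_t,\theta)$.
\end{definition}

By (ii), the map $X_{r,t}\mapsto Z_{r,t}$ extends to an isometry from $\cH_X$ into $L^2(\Omega)$. The vector $V_t$ is the image of $X_t$ under its adjoint, so it is well defined.

\section{Well-posedness and Convergence of Closed-Loop Equilibria}\label{sec3}

We first solve \eqref{eq:FBSDE} for a prescribed environment and deduce estimates for the finite game. We then construct the limit equilibrium and prove convergence. Assumptions \ref{A1} and \ref{A2} hold throughout this section.

\subsection{Well-posedness of the Reduced FBSDE}\label{sec31}

\begin{lemma}\label{lem:frozen}
There is a constant $C_0$, depending only on $L$, $T$ and $\|\sigma^{-1}\|$ and nondecreasing in the last two, with the following properties on every stochastic basis. For $m,\eta,\eta'\in\HH$ and $\gamma\in[0,1]$,
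\begin{equation}\label{eq:apriori}
\|\eta-\eta'\|\le C_0\big\|\eta-\gamma\Psi(\eta,m)-\eta'+\gamma\Psi(\eta',m)\big\| .
\end{equation}
The equation $\eta=\Psi(\eta,m)$ has a unique solution $\eta(m)$, and $\|\eta(m)-\eta(m')\|\le C_0\|m-m'\|$.
\end{lemma}

\begin{proof}
Let $e$ be the process inside the norm on the right of \eqref{eq:apriori}. Write $\Delta$ for differences of the quantities associated with $\eta$ and $\eta'$. In particular $\Delta Y_t=\E_t\int_{[t,T]}\Delta\ell\,\dd\nu$. Put $z=\sigma^\top\Delta p$. For a constant $L_1=L_1(L,\|\sigma^{-1}\|)$,
\begin{equation}\label{eq:pointwise}
\max(|\Delta\beta_t|,|\Delta\ell_t|)\le L_1(|\Delta X_t|+|z_t|)+|e_t|\qquad\nu\otimes\PP\text{-a.e.},
\end{equation}
where $z_T=0$.

We first bound $\Delta Y$ in terms of $\Delta X$. Let $c$ solve $c'=-L_1(1+c)$ with $c(T)=L_1$, and set $S_t=\Delta Y_t-c(t)|\Delta X_t|$. The path $|\Delta X|$ is absolutely continuous, with derivative bounded by $|\Delta\beta|$. Thus $S$ has the same martingale part as $\Delta Y$. By \eqref{eq:pointwise}, $S_T\le|e_T|$, and the drift of $S$ is at least $-(1+c)(L_1|z|+|e|)$.

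Apply the It\^o--Meyer formula to $(S^+)^2$. The jump terms and the contribution of the orthogonal martingale are nonnegative, so
$$
\E(S_t^+)^2+\E\int_t^T\mathbf 1_{\{S_r>0\}}|z_r|^2\dd r
\le\E|e_T|^2+2(1+c(0))\,\E\int_t^TS_r^+\big(L_1|z_r|+|e_r|\big)\dd r .
$$
The inequalities of Young and Gronwall give $\sup_t\E(S^+_t)^2\le C\|e\|^2$. The same argument applies to $-\Delta Y$. With $x(t)=\E|\Delta X_t|^2$, we obtain
\begin{equation}\label{eq:YX}
\E|\Delta Y_t|^2\le C\big(x(t)+\|e\|^2\big).
\end{equation}

Next set $w(t)=\E\int_0^t|z_r|^2\dd r$. It\^o's formula for $|\Delta Y|^2$ on $[0,t]$ gives
$$
w(t)\le\E|\Delta Y_t|^2+2\E\int_0^t|\Delta Y_r||\Delta\ell_r|\,\dd r .
$$
By \eqref{eq:pointwise}, \eqref{eq:YX} and Young's inequality,
$$
w(t)\le C_1\Big(x(t)+\int_0^tx(r)\,\dd r+\|e\|^2\Big).
$$
On the other hand,
$$
x(t)=2\E\int_0^t\Delta X_r\cdot\Delta\beta_r\,\dd r\le\frac{w(t)}{2C_1}+C\int_0^tx(r)\,\dd r+\|e\|^2 .
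$$
Substitution and Gronwall's inequality yield $\sup_tx(t)+w(T)\le C\|e\|^2$. Together with \eqref{eq:pointwise}, this proves \eqref{eq:apriori}.

Existence follows by continuation, as in \cite{PW}. If $\mathrm{id}-\gamma\Psi(\cdot,m)$ is onto, its inverse is $C_0$-Lipschitz. By the contraction principle, $\mathrm{id}-\gamma'\Psi(\cdot,m)$ is then onto whenever $|\gamma'-\gamma|\,C_0\operatorname{Lip}(\Psi)<1$. Finitely many steps lead from $\gamma=0$ to $\gamma=1$. Uniqueness and Lipschitz dependence on $m$ follow from \eqref{eq:apriori}, after enlarging $C_0$.
\end{proof}

Write $\cR(m)=X[\eta(m)]$. We fix a number $\bar\kappa>0$ such that
\begin{equation}\label{eq:threshold}
\|\cR(m)-\cR(m')\|\le\bar\kappa^{-1}\|m-m'\|
\end{equation}
on every stochastic basis, and also for the problems started at later times $t\in(0,T)$. By Lemma \ref{lem:frozen}, one may take $\bar\kappa^{-1}=C_0\sqrt{T(1+T)}$.

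\begin{remark}
Any given $K$ and $s$ are thus allowed when $T$ is small. If $b$ and $\hat u$ do not depend on $m$, they are also allowed for any $T$ when the noise is large. Indeed, for $\|\sigma^{-1}\|\le1$, Gronwall's inequality and Lemma \ref{lem:frozen} then give $\|\Delta X\|\le C\|\Delta p\|\le C\|\sigma^{-1}\|\|\Delta m\|$.
\end{remark}

\begin{lemma}\label{lem:coupled}
Let $\cA$ be a linear operator on the $\R^k$-valued processes in $\HH$, with $\|\cA\|\le\kappa<\bar\kappa$. Then
\begin{equation}\label{eq:coupled}
\eta=\Psi(\eta,\cA X[\eta])
\end{equation}
has a unique solution $\eta^*$. For every $\eta\in\HH$,
$$
\|\eta-\eta^*\|\le C\|\eta-\Psi(\eta,\cA X[\eta])\|,
$$
where $C$ depends only on $C_0,T,\kappa,\bar\kappa$.
\end{lemma}

\begin{proof}
The map $X\mapsto\cR(\cA X)$ is a contraction, which gives existence and uniqueness. Let $e=\eta-\Psi(\eta,\cA X[\eta])$. By \eqref{eq:apriori}, $\|\eta-\eta(\cA X[\eta])\|\le C_0\|e\|$. Hence
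$$
\|X[\eta]-X[\eta^*]\|\le C\|e\|+\frac\kappa{\bar\kappa}\|X[\eta]-X[\eta^*]\| .
$$
This bounds the left side by $C\|e\|$, and the Lipschitz property of $m\mapsto\eta(m)$ completes the proof.
\end{proof}

\begin{remark}\label{rem:immersion}
Suppose that the data are adapted to an immersed subfiltration. A solution computed in the subfiltration is also a solution in the full filtration, because martingales and their covariations are unchanged. By uniqueness the two solutions coincide. This applies to Lemma \ref{lem:frozen}, and to Lemma \ref{lem:coupled} when $\cA$ preserves the processes adapted to the subfiltration.
\end{remark}

\subsection{Stability of Closed-Loop Equilibria on a Given Network}\label{sec32}

In this subsection $A=A(\cN)$ is any random or deterministic matrix with $\|A\|\le\kappa<\bar\kappa$. Consider the $N$-player basis with the filtration generated by $\cN$ and the $\zeta_i$. Let $\eta^N$ solve \eqref{eq:coupled} with $\cA=A$, and let $X^N,Y^N,p^N$ be the associated processes. Put $m^N=AX^N$ and $u^N=\hat u(\cdot,X^N,p^N,m^N,\theta)$.

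\begin{proposition}\label{prop:finite}
If $\|A\|\le\kappa<\bar\kappa$, the controls $u^N$ are generated by a closed-loop Nash equilibrium. For any closed-loop profile $a$ with outcome $(X,u,m)$,
\begin{equation}\label{eq:stability}
\frac1N\sum_i\E\Big[\sup_t|X^i_t-X^{N,i}_t|^2+\int_0^T|u^i_t-u^{N,i}_t|^2\dd t\Big]+\|m-m^N\|_N^2\le C\sqrt{\varepsilon(a)},
\end{equation}
when both systems are driven by the same $\cN$ and $\zeta_i$. In particular, the equilibrium outcome is unique in law.
\end{proposition}

\begin{proof}
Fix $t<T$. The restriction of $\eta^N$ to $[t,T]$ solves \eqref{eq:coupled} on that interval with initial states $X^N_t$. The filtration generated by $\cN$, $X^N_t$ and the Brownian increments after $t$ is immersed. By Remark \ref{rem:immersion}, the restriction is adapted to it. Hence $Y^N_t$ is measurable with respect to $(\cN,X^N_t)$.

The process $Y^N$ is continuous, because the filtration is Brownian after time zero. Moreover,
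$$
\dd\langle X^{N,i},Y^{N,i}\rangle_t=\sigma\sigma^\top p^{N,i}_t\,\dd t .
$$
Thus $p^N$ and $u^N$ have versions which are nonanticipative functions of $(\cN,X^N)$. They define a closed-loop profile. Since $u^{N,i}$ maximizes the Hamiltonian at $p^{N,i}$, identity \eqref{eq:deviation} shows that no deviation is profitable.

Now let $a$ be any profile, realized with the augmented filtration of $(\cN,X)$. Let $\eta^i$ consist of the drift and the reward of player $i$, so that $X=X[\eta]$. Put
$$
v^i=\hat u(\cdot,X^i,p[\eta]^i,m^i,\theta_i),\qquad D_i=\int_0^T|u^i_t-v^i_t|^2\,\dd t .
$$
The process $v^i$ agrees almost everywhere with a closed-loop strategy. If $\varepsilon_i$ is the regret of player $i$, then \eqref{eq:deviation} and Assumption \ref{A2} give $\E^{v^i}D_i\le L\varepsilon_i$. Since $D_i$ and the Girsanov drift are bounded,
$$
\E D_i\le\big(\E^{v^i}D_i^2\big)^{1/2}\big(\E^{v^i}\rho_T^{-2}\big)^{1/2}\le C\sqrt{\varepsilon_i}.
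$$
By Assumption \ref{A1} and Jensen's inequality,
$$
\|\eta-\Psi(\eta,AX[\eta])\|_N^2\le\frac CN\sum_i\E D_i\le C\sqrt{\varepsilon(a)} .
$$
The filtration generated by $\cN$ and the $\zeta_i$ is immersed in that of $(\cN,X)$. Therefore $\eta^N$ also solves \eqref{eq:coupled} on the present basis. Lemma \ref{lem:coupled} gives $\|\eta-\eta^N\|_N^2\le C\sqrt{\varepsilon(a)}$. With the bound on $\E D_i$ and the Lipschitz property of $\hat u$, this implies \eqref{eq:stability}.
\end{proof}

\subsection{Existence and Uniqueness of the Limit Equilibrium}\label{sec33}

We use three facts about Wick products $\wick{g_1\cdots g_n}$ of centered jointly Gaussian variables \cite[Chapters 2--4]{Janson}.
\begin{enumerate}
\item[(W1)] The expectation of a product of Wick products is the sum, over pairings of the factors with no pair inside one Wick product, of the products of the covariances.
\item[(W2)] The Wick products of elements of a total subset of a Gaussian Hilbert space $\fG$ are total in $L^2(\sigma(\fG))$.
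\item[(W3)] Conditioning a Wick product on a closed Gaussian subspace replaces each factor by its orthogonal projection onto that subspace.
\end{enumerate}

Let $\Omega_0$ be a stochastic basis with filtration $(\cS_t)$ and separable $L^2$ space. We construct its \emph{Gaussian extension}. Adjoin independent standard Gaussian variables $g_{n,l}$, $n,l\ge0$, let $\fG$ be their closed span, and let $\cH$ be the $L^2$ space of the product. Set
$$
\cH_{-1}=\{0\},\qquad\cH_n=L^2\big(\cS_T\vee\sigma(g_{n',l}:n'<n,\ l\ge0)\big).
$$
Choose an orthonormal basis $(e_{n,l})_l$ of $\cH_n\ominus\cH_{n-1}$ and define $Ge_{n,l}=g_{n,l}$. Then $G$ is an isometry of $\cH$ onto $\fG$. Define
$$
\cF^0_t=\cS_t,\qquad\cF^{n+1}_t=\cS_t\vee\sigma\big(GL^2(\cF^n_t)\big),\qquad\cF_t=\bigvee_n\cF^n_t,
$$
completed by the null sets.

A \emph{tree} is a finite rooted tree with a decoration $\varphi_v\in L^\infty(\Omega_0)$ at each vertex. We write $\ft=[\varphi;\ft_1,\dots,\ft_n]$ when the root has decoration $\varphi$ and branches $\ft_1,\dots,\ft_n$, with $n\ge0$. Define recursively
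$$
\Phi_\ft=\varphi\,\wick{G\Phi_{\ft_1}\cdots G\Phi_{\ft_n}} .
$$
Let $\ft^t$ be the tree obtained by replacing every $\varphi_v$ by $\E[\varphi_v|\cS_t]$.

\begin{lemma}\label{lem:extension}
The Gaussian extension is a stochastic basis, the variables $\Phi_\ft$ are total in $\cH$, and $\E_t\Phi_\ft=\Phi_{\ft^t}$. For $\varphi\in L^2(\Omega_0)$ and $h_1,\dots,h_n\in\cH$,
\begin{align}
\E_t\big(\varphi\,\wick{Gh_1\cdots Gh_n}\big)&=(\E_t\varphi)\,\wick{G\E_th_1\cdots G\E_th_n},\label{eq:wickE}\\
G^*\big(\varphi\,\wick{Gh_1\cdots Gh_n}\big)&=\mathbf 1_{\{n=1\}}\,\E[\varphi]\,h_1 .\label{eq:wickG}
\end{align}
In particular, $G$ and $G^*$ commute with every $\E_t$.
\end{lemma}

\begin{proof}
By (W2) and induction on $n$, the trees of height at most $n$ with $\cS_t$-measurable decorations give a total subset of $L^2(\cF^n_t)$. For $t=T$ this proves totality in $\cH$. By (W1) and induction,
\begin{equation}\label{eq:inner}
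\E[\Phi_\ft\Phi_{\ft'}]=\sum_\psi\prod_v\E[\varphi_v\varphi'_{\psi(v)}],
\end{equation}
where $\psi$ ranges over the isomorphisms of the underlying rooted trees. Hence $\Phi_\ft-\Phi_{\ft^t}$ is orthogonal to every $\Phi_{\ft'}$ with $\cS_t$-measurable decorations, and so $\E_t\Phi_\ft=\Phi_{\ft^t}$. Multilinearity and continuity give \eqref{eq:wickE}, and (W1) gives \eqref{eq:wickG}.

The formula for $\E_t\Phi_\ft$ shows that the filtration is right-continuous. Finally, $\cF_t\subset\cS_t\vee\sigma(\fG)$, so $W$ is an $(\cF_t)$-Brownian motion.
\end{proof}

When $(\theta,\xi)\sim\mu_0$, the operator
\begin{equation}\label{eq:Alimit}
\cA=\cK+s(G+\tau G^*)
\end{equation}
therefore acts on $\HH$, with norm at most $\kappa_K+(1+|\tau|)s$. The \emph{canonical extension} is the Gaussian extension of the canonical space of $\zeta$ with its augmented natural filtration.

\begin{theorem}\label{thm:limit}
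Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\kappa_K+(1+|\tau|)s<\bar\kappa$. Then a limit equilibrium exists, and the law of $(\zeta,X,p,m)$ is the same for all limit equilibria. It is the law of the solution of \eqref{eq:coupled} on the canonical extension, with $\cA$ given by \eqref{eq:Alimit}.
\end{theorem}

\begin{proof}
\emph{Existence.} Work on the canonical extension. Lemma \ref{lem:coupled} gives $X=\cR(m)$ with $m=\cA X$. Put $X_{r,t}=\E_rX_t$ and $Z_{r,t}=GX_{r,t}$. We must show that the solution depends on no Gaussian variables other than $Z$.

Let $Q$ be an orthogonal projection on $\cH$ which commutes with every $\E_t$. Set
$$
\mathcal V_Q=\sigma(\zeta,\,G\ker Q),\qquad\widehat Q=\mathrm{id}-\E[\,\cdot\,|\mathcal V_Q].
$$
By (W3), conditioning $\varphi\,\wick{Gh_1\cdots Gh_n}$ on $\mathcal V_Q$ replaces each $h_j$ by $h_j-Qh_j$. Hence $\widehat QG=GQ$ and, by \eqref{eq:wickE}, $\widehat Q$ commutes with every $\E_t$. In particular, the filtration $(\cF_t\cap\mathcal V_Q)$ is immersed. By Remark \ref{rem:immersion}, $\cR(m-\widehat Qm)$ is $\mathcal V_Q$-measurable. Consequently,
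\begin{equation}\label{eq:projection}
\|\widehat QX\|\le\|X-\cR(m-\widehat Qm)\|\le\bar\kappa^{-1}\|\widehat Qm\| .
\end{equation}

Let $Q_0$ be the projection onto $\cH_X^\perp$. It commutes with $\E_t$, since $\E_tX_{r,t'}=X_{t\wedge r,t'}$. Define $Q_{n+1}=\widehat Q_n$ and $\alpha_n=\|Q_nX\|$. Then $\alpha_0=0$ and $\alpha_n\le\|X\|$. For $n\ge1$ we have
$$
Q_n\cK=0,\qquad Q_nG=GQ_{n-1},\qquad Q_nG^*=G^*Q_{n+1}.
$$
Thus \eqref{eq:projection} gives
$$
\alpha_n\le\frac s{\bar\kappa}\big(\alpha_{n-1}+|\tau|\alpha_{n+1}\big),\qquad n\ge1 .
$$
Taking the supremum over $n$ shows that every $\alpha_n$ vanishes.

By continuity in $t$, each $X_t$ is therefore measurable with respect to $\mathcal V:=\mathcal V_{Q_0}=\sigma(\zeta,Z)$. So are its forecasts, and hence all elements of $\cH_X$. Moreover $Q_0G^*X_t=G^*Q_1X_t=0$, so $V_t:=G^*X_t$ has components in $\cH_X$. It follows that $m$ is $\mathcal V$-measurable. By Remark \ref{rem:immersion}, $(X,p,m)$ solves \eqref{eq:FBSDE} in the filtration $(\cF_t\cap\mathcal V)$. By \eqref{eq:wickE} and (W2), this is the filtration in Definition \ref{def:limit}(i). Conditions (ii) and (iii) hold because $G$ is an isometry with adjoint $G^*$.

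\emph{Uniqueness.} Let $(\zeta',Z,X,p,m)$ be a limit equilibrium on a basis $\Omega'$. Let $G':\cH_X\to L^2(\Omega')$ be the isometry $X_{r,t}\mapsto Z_{r,t}$, so that $V=G'^*X$. The forecasts are $L^2$-continuous in $t$ and right-continuous in $r$. Hence $\cH_X$ and $L^2(\Omega')$ are separable.

The closed span of the $Z_{r',t}$ with $r'\le r$ is $G'\E_r\cH_X$. By (W3), conditioning on the unaugmented $\sigma$-field in (i) is therefore given by \eqref{eq:wickE}, with $G'$ in place of $G$, $\varphi\in L^2(\sigma(\zeta'))$ and $h_j\in\cH_X$. This expression is right-continuous in time, so the augmentation adds only null sets. Thus \eqref{eq:wickE} holds on $\Omega'$ in this form, and so does \eqref{eq:wickG}.

Let $\Omega''$ carry a second limit equilibrium. Take for $\Omega_0$ the product of the canonical space of $\zeta$ with $\Omega'$ and $\Omega''$, equipped with the completed product filtration. On its Gaussian extension, let $X^*=\cR(\cA X^*)$.

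Suppose that $\iota:\cH_X\to\cH$ is an isometry with $\iota\E_t=\E_t\iota$ for all $t$. The families $(\zeta',(G'h)_h)$ and $(\zeta,(G\iota h)_h)$ have the same law. Substituting the second for the first defines a map $\iota^\sharp:L^2(\Omega')\to\cH$ which preserves joint laws, and
$$
\iota^\sharp\big(\varphi(\zeta')\,\wick{G'h_1\cdots G'h_n}\big)=\varphi(\zeta)\,\wick{G\iota h_1\cdots G\iota h_n}.
$$
It commutes with pointwise operations and with $\cK$. By \eqref{eq:wickE} and \eqref{eq:product}, it commutes with $\E_t$ and $\cD$. Hence it maps solutions of \eqref{eq:FBSDE} to solutions. By \eqref{eq:wickG}, $G^*\iota^\sharp=\iota G'^*$.

Let $\iota_0$ be the inclusion through the factor $\Omega'$, let $\iota_{n+1}$ be the restriction of $\iota_n^\sharp$ to $\cH_X$, and put $X^n=\iota_nX$. Then
$$
\iota_n^\sharp V=\iota_{n+1}G'^*X=G^*\iota_{n+1}^\sharp X=G^*X^{n+2}.
$$
Therefore
$$
X^{n+1}=\cR(\iota_n^\sharp m),\qquad\iota_n^\sharp m=\cK X^{n+1}+sGX^n+s\tau G^*X^{n+2}.
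$$
The distances $d_n=\|X^n-X^*\|$ are bounded and satisfy
$$
\bar\kappa\,d_{n+1}\le\kappa_Kd_{n+1}+sd_n+s|\tau|d_{n+2}.
$$
Taking the upper limit gives $d_n\to0$. By Lemma \ref{lem:frozen}, $\iota_n^\sharp(X,p,m)$ converges to the solution $(X^*,p^*,m^*)$ on the extension. Its joint law with $\zeta$ does not depend on $n$. Thus $(\zeta',X,p,m)$ has the law of $(\zeta,X^*,p^*,m^*)$. The same holds for the equilibrium on $\Omega''$.
\end{proof}

\subsection{Convergence of Closed-Loop Nash Equilibria}\label{sec34}

We now suppose that Assumptions \ref{A3} and \ref{A4} hold as well. We compare the canonical extension with the $N$-player basis generated by $J$ and the $\zeta_i$. For a tree $\ft$, define
$$
\Phi^N_\ft(i)=\sum_\chi\ \prod_v\varphi_v(\zeta_{\chi(v)})\prod_{v\to w}J_{\chi(v)\chi(w)} .
$$
The sum is over injective labellings $\chi$ of the vertices by $\{1,\dots,N\}$ which give the root the label $i$. The notation $v\to w$ means that $w$ is a child of $v$. Injectivity and independence give the exact identity
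\begin{equation}\label{eq:exact}
\E_t\Phi^N_\ft=\Phi^N_{\ft^t}.
\end{equation}
Injectivity also implies that $\Phi^N_\ft(i)$ depends on $\zeta_i$ only through the root decoration.

\begin{lemma}\label{lem:moments}
For finite families of trees $(\ft_a)$ and $(\fs_c)$,
\begin{equation}\label{eq:moments}
\E\Big[\prod_a\Phi^N_{\ft_a}(1)\prod_c\Phi^N_{\fs_c}(2)\Big]\longrightarrow\E\Big[\prod_a\Phi_{\ft_a}\Big]\,\E\Big[\prod_c\Phi_{\fs_c}\Big].
\end{equation}
Moreover, for $\ft=[\varphi;\ft_1,\dots,\ft_n]$,
\begin{equation}\label{eq:backtrack}
\big\|J\Phi^N_\ft-\Phi^N_{[1;\ft]}-\tau\mathbf 1_{\{n=1\}}\E[\varphi]\,\Phi^N_{\ft_1}\big\|_N\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Expand the product in \eqref{eq:moments} and group the labellings by their pattern of coincidences. There are finitely many patterns. Each defines a graph on the labels used, with $n_E$ distinct unoriented edges and $n_V$ vertices other than the roots. It accounts for $(1+o(1))N^{n_V}$ labellings.

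The expectation of the product of the matrix entries is zero if some edge is used once. It is always $O(N^{-n_E})$, and it is $o(N^{-n_E})$ if some edge is used at least three times. Every component contains a root, so $n_V\le n_E$. Consequently, a pattern contributes to the limit only if every component is a tree with one root and every edge is used exactly twice. In particular, the contributions of the two roots factorize.

In such a pattern, each $\ft_a$ is embedded injectively with its root at label $1$. All edges are thus traversed away from the root, and each contributes $1/N$. An edge at the root is used by exactly two branches, which belong to different trees $\ft_a$. Only these two branches can use the edges beyond it, and each of them must use all those edges. Hence they are identified by a rooted isomorphism. Summing over these isomorphisms gives the covariance \eqref{eq:inner}. The root contributes the expectation of the product of the root decorations. By (W1), the result is the right side of \eqref{eq:moments}.

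For \eqref{eq:backtrack}, split $\sum_jJ_{1j}\Phi^N_\ft(j)$ according to the position of label $1$. The labellings which avoid it give $\Phi^N_{[1;\ft]}(1)$. Let $\Sigma_w$ be the sum over the labellings which assign it to the nonroot vertex $w$. If $w$ has depth at least two, the additional edge closes a cycle. The preceding count then gives $\E\Sigma_w^2\to0$.

Let $w$ be a child of the root, with branch $\ft_w$, and let $j$ be the label of the root. Then $\Sigma_w$ contains the factor $J_{1j}J_{j1}$. Multiply $\Sigma_w$ by a second factor, either $\Sigma_w$ or $\Phi^N_{\ft_w}(1)$. In a contributing pattern the second factor cannot use the edge $\{1,j\}$. Since the graph is a tree, it cannot reach $j$.

If $n\ge2$, another edge at $j$ is then used only once, so $\E\Sigma_w^2\to0$. If $n=1$, the vertex $j$ is a leaf, and summing over it gives the factor $\tau\E\varphi$. Hence
$$
\E\Sigma_w^2\to(\tau\E\varphi)^2\|\Phi_{\ft_1}\|^2,\qquad\E[\Sigma_w\Phi^N_{\ft_1}(1)]\to\tau\E[\varphi]\,\|\Phi_{\ft_1}\|^2 .
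$$
Expanding the square and using exchangeability proves \eqref{eq:backtrack}.
\end{proof}

A \emph{test variable} is a formal finite linear combination of trees. It has a value $P$ on the canonical extension and a value $P^N$ on the $N$-player basis. A \emph{test process} is defined in the same way, with coefficients that are bounded Borel functions of time. For square-integrable random variables, or for processes in $L^2(\nu;L^2)$, write $Y^N\rep Y$ if
$$
\|Y^N-P^N\|_N\longrightarrow\|Y-P\|\qquad\text{for every test variable or test process }P .
$$
Vectors are treated componentwise. By \eqref{eq:moments}, $P^N\rep P$.

The test elements are dense. It follows that $Y^N\rep Y$ if and only if, for every $\varepsilon>0$, some $P$ satisfies $\|Y-P\|\le\varepsilon$ and $\limsup_N\|Y^N-P^N\|_N\le\varepsilon$. Thus the relation is linear and stable under uniform approximation. A diagonal argument shows that every $Y$ is the limit of some sequence $Y^N$. Finally, for processes, dominated convergence gives $Y^N\rep Y$ whenever $Y^N_t\rep Y_t$ for $\nu$-a.e.\ $t$ and $t\mapsto\sup_N\|Y^N_t\|_N$ belongs to $L^2(\nu)$.

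\begin{lemma}\label{lem:transfer}
If $Y^N\rep Y$ are random variables, then $N^{-1}\sum_iY^{N,i}\to\E Y$ in $L^2$. The relation $\rep$ is preserved by each of the following operations:
\begin{enumerate}
\item[(a)] $Y\mapsto(\phi(t,\zeta,Y_t))_t$, where $\phi$ is measurable, uniformly Lipschitz in its last argument, and $\sup_t\|\phi(t,\zeta,0)\|<\infty$, and the corresponding operation on random variables;
\item[(b)] $Y\mapsto(\E_tY_t)_t$, $\ Y\mapsto(\int_0^tY_r\,\dd r)_t$ and $Y\mapsto\int Y\dd\nu$;
\item[(c)] $R\mapsto\cD R$.
\end{enumerate}
Moreover, $Y^N\rep Y$ implies $A^NY^N\rep\cA Y$, with $A^N$ and $\cA$ as in \eqref{eq:AN} and \eqref{eq:Alimit}.
\end{lemma}

\begin{proof}
All the maps involved are Lipschitz uniformly in $N$. It therefore suffices to consider test elements, and we may then argue at fixed times. The statement about averages follows from \eqref{eq:moments} and exchangeability. Part (b) follows from \eqref{eq:exact}, Lemma \ref{lem:extension} and linearity.

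For (a), consider finitely many variables of the forms $\varphi(\zeta_1)$ and $\Phi^N_{[1;\ft]}(1)$. Their joint moments converge to those of bounded and Gaussian variables, so they converge jointly in law. Every $\Phi_\ft$ is a polynomial in such limit variables. By \eqref{eq:moments}, the difference between $\Phi^N_\ft(1)$ and the same polynomial in the approximating variables tends to zero in $L^2$. Hence all test variables converge jointly in law, together with any bounded measurable functions of $\zeta_1$.

For fixed $t$, regard $\phi(t,\zeta_1,\cdot)$ as a random element of the Polish space of continuous functions with the locally uniform topology. By the previous paragraph, it converges in law jointly with any test variables $P^N(1)$ and $P'^N(1)$. Thus $\phi(t,\zeta_1,P^N(1))-P'^N(1)$ converges in law to $\phi(t,\zeta,P)-P'$. The squares are uniformly integrable, since test variables have bounded fourth moments. This proves (a).

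For (c), let $\ft$ have root decoration $\varphi$, and let $\fs$ be the same tree with root decoration $1$. Apply \eqref{eq:product} with $\mathcal O=\sigma(J,\zeta_j:j\ne i)$ in the finite system and with $\mathcal O=\sigma(\fG)$ in the limit. This gives
$$
(\cD\Phi^N_\ft(i))_t=(\cD\varphi)_t(\zeta_i)\,\Phi^N_{\fs^t}(i),\qquad(\cD\Phi_\ft)_t=(\cD\varphi)_t(\zeta)\,\Phi_{\fs^t}.
$$
In each product the two factors are independent. Approximating $(\cD\varphi)_t$ in $L^2$ by bounded functions therefore proves convergence for a.e.\ $t$. The norms are dominated by $C\|(\cD\varphi)_t\|$, and (c) follows.

It remains to treat $A^N$. By the fourth-moment bound, $\|\mathbf 1_{E'_N}P^N\|_N\to0$ for every test variable $P$ whenever $\PP(E'_N)\to0$. Hence \eqref{eq:backtrack} and \eqref{eq:wickG} give $\mathbf 1_{E_N}JP^N\rep(G+\tau G^*)P$.

For a step kernel, $K^N_\varepsilon P^N$ is a finite sum of bounded functions of $\theta_i$ multiplied by averages of test variables, up to a diagonal term of order $1/N$. So $K^N_\varepsilon P^N\rep\cK_\varepsilon P$. By \eqref{eq:step} and the boundedness of $\mathbf 1_{E_N}K^N$ and $K^N_\varepsilon$,
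$$
\limsup_N\|\mathbf 1_{E_N}K^NP^N-K^N_\varepsilon P^N\|_N\le\varepsilon\|P\| .
$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1}--\ref{A4} hold. Then the disordered $N$-player game \eqref{eq:AN} has a closed-loop Nash equilibrium, whose outcome is unique in law. Let $a^N$ be any closed-loop profiles with $\varepsilon(a^N)\to0$, and let $(X^i,u^i,m^i)_{i\le N}$ be their outcomes. Then
$$
\frac1N\sum_{i=1}^N\delta_{(\theta_i,X^i,u^i,m^i)}\longrightarrow\mathcal L(\theta,X,u,m)\qquad\text{in probability},
$$
where the right side is the law in the limit equilibrium of Definition \ref{def:limit}. The convergence is weak convergence on $\Theta\times C([0,T];\R^k)\times L^2(\dd t;\R^d)\times L^2(\nu;\R^k)$. For the exact equilibria, any fixed number of players converge in law to independent copies of the limit.
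\end{theorem}

\begin{proof}
The first assertion is Proposition \ref{prop:finite}. Since $c_J\ge2$, Theorem \ref{thm:limit} applies. Let $\eta=(\beta,\ell)$ solve \eqref{eq:coupled} on the canonical extension, and choose $\widetilde\eta^N\rep\eta$. By Lemma \ref{lem:transfer}(b), we may take $\widetilde\eta^N$ adapted. The map $\Psi$ is a composition of the operations in that lemma, so
$$
\widetilde\eta^N-\Psi\big(\widetilde\eta^N,A^NX[\widetilde\eta^N]\big)\ \rep\ \eta-\Psi(\eta,\cA X[\eta])=0 .
$$
The norm of the left side thus tends to zero, and Lemma \ref{lem:coupled} gives $\|\widetilde\eta^N-\eta^N\|_N\to0$. Therefore
\begin{equation}\label{eq:strong}
(\eta^N,X^N,p^N,m^N,u^N)\rep(\eta,X,p,m,u).
\end{equation}

Let $\phi$ be a bounded Lipschitz function on the product space in the statement. Replace $(\beta,u,m)$ by test processes $(P,P',P'')$ within distance $\varepsilon$. By \eqref{eq:strong}, this changes the empirical average of $\phi$ by at most $C\varepsilon+o(1)$ in $L^2$. It changes the limiting expectation by at most $C\varepsilon$.

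After the replacement, $\phi(\theta,\xi+\sigma W+\int_0^\cdot P\,\dd t,P',P'')$ is a function of $\zeta$ and finitely many test variables, Lipschitz in the latter. By Lemma \ref{lem:transfer}, its empirical average converges in $L^2$ to its expectation. This proves the convergence for the exact equilibria, and \eqref{eq:stability} extends it to $a^N$.

The exact equilibrium is exchangeable by uniqueness. The last assertion follows from \cite[Proposition 2.2]{Sznitman}.
\end{proof}

\subsection{Optimality against a Frozen Environment}\label{sec35}

In a classical MFG, the equilibrium control is optimal when the environment is held fixed. To measure the failure of this property, consider the equilibrium of Subsection \ref{sec32} with $A=A^N$. For $m\in\HH$ and a $U$-valued process $v$, progressively measurable in the filtration of all players, let $\cJ^i(v;m)$ be the expected reward of player $i$ with control $v$ and prescribed environment $m$. Set
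$$
\delta_N=\frac1N\sum_i\Big(\sup_v\cJ^i(v;m^{N,i})-\cJ^i(u^{N,i};m^{N,i})\Big).
$$
If $b$ does not depend on $m$, then $\delta_N$ is exactly the average gain from unilateral open-loop deviations.

\begin{theorem}\label{thm:frozen}
Under Assumptions \ref{A1}--\ref{A4},
$$
\limsup_N\delta_N\le C\,s|\tau|\,\|X\|,
$$
where $X$ is the limit state and $C$ depends only on $L,T,U,\sigma$. In particular, $\delta_N\to0$ if $s\tau=0$.
\end{theorem}

\begin{proof}
Fix $i$, and let $O$ consist of $\cN$, all initial states, and the paths $W^j$ with $j\ne i$. Let $\widetilde m\in\HH$ be $\sigma(O)$-measurable. We claim that
\begin{equation}\label{eq:claim}
\sup_v\cJ^i(v;m^{N,i})-\cJ^i(u^{N,i};m^{N,i})\le C\|m^{N,i}-\widetilde m\| .
\end{equation}
By Gronwall's inequality, replacing $m^{N,i}$ by $\widetilde m$ changes the realized reward of any control by at most $C\int|m^{N,i}-\widetilde m|\,\dd\nu$. By continuity, it suffices to consider controls $v=\mathfrak v(O,W^i)$ which are constant on the intervals $(t_l,t_{l+1}]$ of a finite partition and $\cF_{t_l}$-measurable there.

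Define, successively on these intervals,
$$
\widetilde v=\mathfrak v(O,\widetilde W),\qquad\widetilde W=W^i-\int_0^\cdot\sigma^{-1}\big(b(\widetilde v_t)-b(u^{N,i}_t)\big)\dd t,
$$
with $b$ evaluated along $(X^{N,i},m^{N,i})$. Apply Girsanov's theorem in the filtration $(\cF_t\vee\sigma(O))$. Under $\PP^{\widetilde v}$, the pair $(O,\widetilde W)$ has the original law of $(O,W^i)$. Also, $X^{N,i}$ solves the state equation with control $\widetilde v$, environment $m^{N,i}$ and noise $\widetilde W$.

If the environment in that equation is replaced by $\widetilde m$, which is a function of $O$, the expected reward under $\PP^{\widetilde v}$ becomes $\cJ^i(v;\widetilde m)$. Hence
$$
\cJ^i(v;\widetilde m)\le\E^{\widetilde v}R(\widetilde v)+C\,\E^{\widetilde v}\!\int|m^{N,i}-\widetilde m|\,\dd\nu
\le\cJ^i(u^{N,i};m^{N,i})+C\|m^{N,i}-\widetilde m\| .
$$
The last step uses \eqref{eq:deviation} and the $L^2$ bound on the density. This proves \eqref{eq:claim}.

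The process $\cK X+sGX$ is a limit of test processes $P$ whose root decorations depend only on $\theta$. For such $P$, the process $\E_tP^N_t(i)$ is an admissible choice of $\widetilde m$, by \eqref{eq:exact}. Average \eqref{eq:claim} over $i$ and use \eqref{eq:strong}. Since $m^N$ is adapted, we obtain $\limsup_N\delta_N\le C\|m-P\|$. The result follows from $m-\cK X-sGX=s\tau G^*X$.
\end{proof}

\section{An Explicit Game with a Persistent Strategic Effect}\label{sec4}

We show that the condition $s\tau=0$ cannot be dropped from the last assertion of Theorem \ref{thm:frozen}. The players in the example interact only through their rewards, so every reaction is a matter of choice.

\subsection{Model Formulation and the Open-Loop Equilibrium}

Let $\Theta=\{0,1\}$ with uniform law, and take $k=1$, $\sigma=1$, $\xi=0$, $K=0$ and $U=[-1,1]$. Let $\Pi$ be the projection onto $U$, and set
\begin{equation}\label{eq:example}
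b=u,\qquad f=-\tfrac12\big(u-\theta\,\Pi(m)\big)^2,\qquad g=(1-\theta)m .
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold, with $\hat u=\Pi(\theta\Pi(m)+p)$. Let $J$ satisfy Assumption \ref{A3}. For fixed $T$, Assumption \ref{A4} holds when $s$ is small.

An open-loop deviation of player $i$ does not change $m^i$. In an open-loop equilibrium, players of type $1$ therefore use $u^i=\Pi(m^i)$, and players of type $0$ use $u^i=0$. These rules give a Lipschitz stochastic differential equation, so the open-loop equilibrium exists and is unique for every $N$.

\subsection{The Closed-Loop Limit}

\begin{proposition}\label{prop:example}
Fix $T>0$ and $\tau\in[-1,1]$. As $s\to0$, the limit equilibrium of \eqref{eq:example} satisfies
\begin{equation}\label{eq:expansion}
(1-\theta)u_t=(1-\theta)\,\frac{\tau s^2}2\,(T-t)+o(s^2)\qquad\text{in }L^2(\dd t\otimes\PP).
\end{equation}
Consequently,
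$$
\E[X_T\,|\,\theta=0]=\frac{\tau s^2T^2}4+o(s^2),\qquad\lim_{N\to\infty}\delta_N=\frac{\tau^2s^4T^3}{48}+o(s^4).
$$
If $\tau\ne0$ and $s>0$ is small, the open-loop equilibria therefore do not converge to the closed-loop limit.
\end{proposition}

\begin{proof}
The frozen FBSDE can be solved separately on $\{\theta=0\}$ and $\{\theta=1\}$. On the second event, its solution is $Y=p=0$ and $u=\Pi(m)$ for every environment. Thus only players of type $0$ contribute to $\delta_N$, and \eqref{eq:strong} gives
\begin{equation}\label{eq:delta}
\lim_N\delta_N=\frac12\,\E\Big[(1-\theta)\int_0^Tu_t^2\,\dd t\Big].
\end{equation}

Work on the canonical extension, where $m=s(G+\tau G^*)X$. Since $\cR(0)=W$, inequality \eqref{eq:threshold} gives $X=W+O(s)$ in $\HH$. By \eqref{eq:wickG}, $G^*W=0$. Hence $G^*X=O(s)$ and $m=sGW+O(s^2)$. Dominated convergence then gives $\Pi(m)=sGW+o(s)$.

For the environment $sGX$, the frozen solution on $\{\theta=0\}$ has $u=p=0$, by \eqref{eq:product}. Since $\|m-sGX\|=O(s^2)$, Lemma \ref{lem:frozen} gives $(1-\theta)u=O(s^2)$. Therefore
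$$
X_T=W_T+s\theta\int_0^TGW_t\,\dd t+o(s).
$$
By \eqref{eq:wickG}, $G^*(\theta Gh)=h/2$. It follows that
$$
m_T=sGX_T+\frac{\tau s^2}2\int_0^TW_t\,\dd t+o(s^2).
$$

Replace $m_T$ by the first two terms on the right. We have $\int_0^TW_t\,\dd t=\int_0^T(T-t)\,\dd W_t$. For small $s$, the frozen solution on $\{\theta=0\}$ is then exactly $u_t=p_t=\tau s^2(T-t)/2$. A second application of Lemma \ref{lem:frozen} proves \eqref{eq:expansion}. The two formulas follow by integration and from \eqref{eq:delta}. In the open-loop equilibrium, players of type $0$ have $X^i=W^i$, which gives the last assertion.
\end{proof}

\subsection{Financial Interpretation}

Read $X^i$ as the position of an investor and $m^i$ as a signed exposure to the positions of the others. Investors of type $1$ trade in the direction of this signal. Investors of type $0$ profit from it, but have no direct use for a position of their own.

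A trade by investor $i$ changes the signal of investor $j$ by a multiple of $sJ_{ji}$. The response of $j$ comes back with weight $sJ_{ij}$. Each round trip is negligible, but their sum is proportional to $s^2\sum_jJ_{ij}J_{ji}$, which tends to $s^2\tau$. Investors of type $0$ therefore pay trading costs in order to move the others. By \eqref{eq:expansion}, to leading order they trade in the direction of the sign of $\tau$, at a rate proportional to the time left for the others to respond.

\section{Conclusion}\label{sec5}

For Lipschitz games with compact controls and a regular Hamiltonian maximizer, a bound on the operator norm of the interaction controls closed-loop equilibria uniformly in the number of players. With disordered couplings below this bound, the equilibria converge to a one-agent system in which a Gaussian field and a reaction term accompany the kernel mean field. Without reciprocity, agents asymptotically take the environment as given. With reciprocity they need not, although no single coupling survives in the limit.

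Several questions remain open. We have not determined the optimal threshold or a rate of convergence in $N$. Our assumptions exclude unbounded controls and rewards of quadratic growth, and hence the linear-quadratic example of \cite{WX}. It would also be natural to let the variance and the reciprocity of the couplings depend on the two types. Finally, we do not know whether a monotonicity condition can replace smallness when $\tau\ne0$.

\end{document}
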